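# A Rank-Based Reward for a Heterogeneous Field of Agents: Existence, Uniqueness and Characterization of the Optimal Contract

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Principal who offers a common rank-based bonus to finitely many sub-populations of agents, in the mean-field model of Alasseur, Bayraktar, Dumitrescu and Jacquet (Brownian consumption, quadratic effort costs, convex differentiable selling cost). The optimal reward was known only for sub-populations that are identical up to scaling. We remove this restriction by showing that the problem is a concave program in the distribution of the bonus. Assuming that a marginal energy saving is profitable, we prove that the optimal reward exists, is unique, analytic and strictly decreasing, and is characterized by an explicit integral equation. It has the known Gaussian form if and only if one sensitivity index is the same in all sub-populations. We also prove, with a rate, the convergence of the piecewise linear approximation, which had been left open.

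## 1. Introduction

### 1.1. Motivation and contributions

An energy retailer subject to a savings obligation can pay its customers according to their rank among comparable households. Alasseur, Bayraktar, Dumitrescu and Jacquet [2] model this mechanism as a Stackelberg mean-field game. Customers are split into $K$ clusters and compete within their own cluster. For fairness, all clusters receive the same bonus schedule per unit of nominal consumption.

The main result on the retailer's problem, [2, Theorem 2.6], gives the unique optimal reward for $K=1$. It is affine in the Gaussian quantile of the rank. The result extends to clusters that are rescaled copies of each other [2, Proposition 2.4]. Its proof optimizes over the distribution of consumption. For other populations, fairness ties the $K$ distributions together by nonlinear constraints, and [2] turns to a black-box search among piecewise linear rewards. Existence and uniqueness of the optimal reward are not established there, and the convergence of the approximation is left for future work.

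We settle these questions for any finite number of clusters with arbitrary parameters. The selling cost is convex and differentiable, and a marginal saving is profitable (Assumption 2.1). Our contributions are the following.

- We show that the energy saved by each cluster is a *strictly concave function of the distribution of the bonus* (Theorem 2.3). This distribution is common to all clusters, and both the budget and the participation constraints are linear in it.
- We prove that *the optimal reward exists and is unique*, and that a first-order equation is necessary and sufficient for optimality (Theorem 2.5). The reward is analytic and strictly decreasing.
- We determine exactly when the Gaussian formula is optimal (Corollary 2.6). In the other cases, we give a sharp lower bound on the share of the optimal gain that it earns (Proposition 4.1).
- We show that piecewise linear rewards with $n$ nodes and a large enough cap lose at most $n^{-1+o(1)}$ in profit (Theorem 3.1). If the marginal cost is locally Lipschitz, a concave program with $2n+1$ variables loses $O(n^{-2}\ln n)$ (Theorem 3.2).

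### 1.2. Related literature

Mean-field games with rewards based on the terminal rank are studied by Bayraktar and Zhang [4, 5]. In [5] they compute the equilibrium and solve several design problems for one homogeneous population. We use their description of the agents' game, as extended in [2]. Rankings by completion time are treated in [3, 9]. Convex programs for prize design arise in other contest models [6, 7], and Whitmeyer [11] studies symmetric contests in which the players choose distributions. To our knowledge, [2] is the only previous work on the present heterogeneous problem.

Our concavity formula is a weighted version of the layer-cake formula for Choquet integrals, whose concavity in the distribution is well known in risk theory [1, 10]. The obstacle to existence is the one found by Mirrlees [8], namely ever larger penalties imposed on ever fewer agents. The regularity proof uses the classical argument behind Descartes' rule of signs.

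Section 2 presents the model and solves the Principal's problem. Section 3 deals with discretization, and Section 4 with the performance of Gaussian rewards. *The longer proofs are in the Appendix.*

## 2. Model

### 2.1. Notation and assumptions

We write $N$ and $\varphi$ for the standard normal cdf and density. We set $I=\varphi\circ N^{-1}$, with $I(0)=I(1)=0$. This function is symmetric about $1/2$, and it is strictly concave since $I''=-1/I$. Integrals with no indicated measure or domain are over ranks $r\in(0,1)$. Functions equal almost everywhere are identified. Unless stated otherwise, $C,c>0$ are constants that depend only on the model and may change from line to line.

**Consumers.** Cluster $k\in[K]$ has weight $\rho_k>0$, with $\sum_k\rho_k=1$. Under an effort $a$, the forecast of an agent's cumulated consumption is
$$X_k(t)=x_k^{\rm nom}+\int_0^ta(s)\,ds+\sigma_kW_k(t),\qquad 0\le t\le T,$$
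and the effort costs $\int_0^Tc_ka(t)^2dt$. The parameters $x_k^{\rm nom},\sigma_k,c_k>0$ are arbitrary. We define the *sensitivity* $\theta_k$ of cluster $k$, and related quantities, by
$$\theta_k=\frac{x_k^{\rm nom}}{2c_k\sigma_k^2},\qquad \theta=\max_k\theta_k,\qquad \alpha_k=\frac{\theta_k}{\theta},\qquad s_k=\rho_k\sigma_k\sqrt T,\qquad \bar x=\sum_k\rho_kx_k^{\rm nom}.$$

**Retailer.** An agent of cluster $k$ with consumption $x$ and rank $r$ in that cluster receives
$$R_k(x,r)=x_k^{\rm nom}\beta(r)-px,$$
where $p\ge0$ is the price of energy. The unitary bonus $\beta$ belongs to the set $\mathcal B$ of non-increasing functions on $(0,1)$ with $\int(|\beta|+e^{-\theta\beta})<\infty$. Unbounded rewards must be allowed, since the optimum is already unbounded for $K=1$.

Without a bonus, cluster $k$ has mean consumption $x_k^{\rm pi}=x_k^{\rm nom}-pT/(2c_k)$ and utility $V_k^{\rm pi}=-px_k^{\rm pi}-p^2T/(4c_k)$. We set $x^{\rm pi}=\sum_k\rho_kx_k^{\rm pi}$. Selling a mean quantity $m$ costs the retailer $\kappa(m)$, regulatory penalties included.

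**Assumption 2.1.** The function $\kappa:\mathbb R\to\mathbb R$ is convex and differentiable, and $\kappa'(x^{\rm pi})>p$.

This assumption is in force throughout.

**Normalized rewards.** Fix a participation premium $\tau\in\mathbb R$ and put $u=\theta(\beta-\tau)$. Let $\mathcal U$ be the set of measurable $u$ with $\int(|u|+e^{-u})<\infty$. Its subset $\mathcal U^\downarrow$ of non-increasing functions corresponds to $\mathcal B$. For $u\in\mathcal U$ and $\alpha\in(0,1]$, define
$$Z_\alpha=\int e^{-\alpha u},\quad w_\alpha=\frac{e^{-\alpha u}}{Z_\alpha},\quad G_\alpha(r)=\int_0^rw_\alpha,\quad y_\alpha=N^{-1}(G_\alpha),\quad E_\alpha(u)=-\int y_\alpha .$$
The last integral is finite by Lemma A.1. Adding a constant to $u$ changes only $Z_\alpha$. Under the probability $w_\alpha(r)dr$, the function $y_\alpha$ is a standard normal variable.

### 2.2. Mean-field game between agents

**Previous results.** Each agent maximizes the expected reward minus the cost of effort, in the weak formulation of [5]. By [5, Proposition 2.1], the best response to a distribution with cdf $F$ has terminal density proportional to
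$$f_k^{\rm nom}(x)\exp\Big(\frac{R_k(x,F(x))}{2c_k\sigma_k^2}\Big),$$
provided this function has a finite integral. Here $f_k^{\rm nom}$ is the terminal density under zero effort. The utility $V_k$ is $2c_k\sigma_k^2$ times the logarithm of that integral. An equilibrium is a fixed point of this best-response map.

**Proposition 2.2** ([5, Theorem 3.2], [2, Theorem 2.2]). *For $\beta\in\mathcal B$, cluster $k$ has a unique equilibrium $\mu_k$. Its quantile function and utility are*
$$q_{\mu_k}=x_k^{\rm pi}+\sigma_k\sqrt T\,y_{\alpha_k},\qquad V_k=V_k^{\rm pi}+\tau x_k^{\rm nom}-2c_k\sigma_k^2\ln Z_{\alpha_k}. \tag{2.1}$$

We recall the computation, which does not need $\beta$ to be bounded. In the variable $\xi=(x-x_k^{\rm pi})/(\sigma_k\sqrt T)$,
$$f_k^{\rm nom}(x)e^{-px/(2c_k\sigma_k^2)}dx=e^{V_k^{\rm pi}/(2c_k\sigma_k^2)}\varphi(\xi)d\xi .$$
The fixed-point equation for the cdf of $\xi$ is thus $F'=D\varphi\, e^{\alpha_ku(F)}$ for a constant $D$. It integrates to $Z_{\alpha_k}G_{\alpha_k}(F)=DN$. Hence $D=Z_{\alpha_k}$, and (2.1) follows.

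**New results.** By (2.1), the mean consumption of the whole population is
$$m=x^{\rm pi}-S(u),\qquad S(u)=\sum_ks_kE_{\alpha_k}(u).$$
We now express the saving $S$ through the law $\nu$ of $u$ under a uniform rank. The map $u\mapsto\nu$ is a bijection from $\mathcal U^\downarrow$ onto the convex set $\mathcal D$ of probability measures with $\int(|t|+e^{-t})\nu(dt)<\infty$.

For $A,B\ge0$, let $\Phi(A,B)=(A+B)\,I\big(A/(A+B)\big)$, with $\Phi(0,0)=0$. Let $L(y)=\varphi(y)+yN(y)>0$. Since $L'=N$, a differentiation in $y$ gives
$$\Phi(A,B)=\inf_{y\in\mathbb R}\{A\,L(-y)+B\,L(y)\}. \tag{2.2}$$
For $A,B>0$, the infimum is attained at $N(y)=A/(A+B)$. Thus $\Phi$ is concave and non-decreasing in each variable. For $\nu\in\mathcal D$, define
$$A_\nu(t)=\int_{(t,\infty)}e^{-\alpha v}\nu(dv),\qquad B_\nu(t)=\int_{(-\infty,t]}e^{-\alpha v}\nu(dv),$$
$$\mathcal E_\alpha(\nu)=\int_{\mathbb R}\alpha e^{\alpha t}\,\Phi\big(A_\nu(t),B_\nu(t)\big)\,dt. \tag{2.3}$$

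**Theorem 2.3** (Concavity of the savings). *Let $\alpha\in(0,1]$.*

*(i) If $u\in\mathcal U$ has law $\nu$, then $E_\alpha(u)\le\mathcal E_\alpha(\nu)$, with equality when $u$ is non-increasing.*

*(ii) The functional $\mathcal E_\alpha$ is finite, non-negative and strictly concave on $\mathcal D$.*

*Proof.* (i) At each rank, $1=Z_\alpha w_\alpha\int_{\mathbb R}\alpha e^{\alpha t}\mathbf 1_{\{u>t\}}dt$. Since $y_\alpha$ is integrable, Fubini's theorem gives
$$E_\alpha(u)=\int_{\mathbb R}\alpha e^{\alpha t}Z_\alpha\Big(\int_{\{u>t\}}(-y_\alpha)\,w_\alpha\Big)dt .$$
Under $w_\alpha dr$, the variable $y_\alpha$ is standard normal, and $\{u>t\}$ has probability $g=A_\nu(t)/Z_\alpha$. The inner integral is therefore at most $\int_{-\infty}^{N^{-1}(g)}(-y)\varphi(y)dy=I(g)$. Equality holds when $\{u>t\}$ is an initial interval. Since $A_\nu+B_\nu=Z_\alpha$, this proves (i).

(ii) Finiteness follows from (i). Concavity holds because $A_\nu$ and $B_\nu$ are linear in $\nu$. Suppose the concavity inequality is an equality for a proper mixture of $\nu$ and $\nu'$. By strict concavity of $I$,
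$$\frac{A_\nu}{A_\nu+B_\nu}=\frac{A_{\nu'}}{A_{\nu'}+B_{\nu'}}\quad\text{a.e.}$$
So $e^{-\alpha t}\nu(dt)$ and $e^{-\alpha t}\nu'(dt)$ are proportional. Both $\nu$ and $\nu'$ have mass one, hence $\nu=\nu'$. ∎

### 2.3. The Principal's problem

The retailer's profit is $\pi(\beta)=pm-\kappa(m)-\bar x\int\beta$. The problem posed in [2] is
$$\pi^*=\sup\big\{\pi(\beta):\ \beta\in\mathcal B,\ \ V_k\ge V_k^{\rm pi}+\tau x_k^{\rm nom}\ \text{ for all }k\big\}. \tag{$P^{\rm ret}$}$$

#### 2.3.1. Convex reformulation

By (2.1), the participation constraints read $Z_{\alpha_k}\le1$. Jensen's inequality gives $Z_\alpha\le Z_1^\alpha$, so they reduce to $Z_1=\int e^{-u}\le1$. Let $\pi^0$ be the profit under the flat bonus $\beta\equiv\tau$. Then $\pi(\beta)=\pi^0+(\bar x/\theta)J(u)$, where
$$J(u)=\Psi(S(u))-\int u,\qquad \Psi(e)=\frac{\theta}{\bar x}\big[\kappa(x^{\rm pi})-\kappa(x^{\rm pi}-e)-pe\big].$$
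The function $\Psi$ is concave and $C^1$, with $\Psi(0)=0$ and $\Psi'(0)>0$. It need not be monotone, so we introduce
$$\widehat\Psi(e)=\int_0^e\Psi'(v)^+\,dv.$$
This function is concave, non-decreasing and $C^1$. For $e\ge0$ we have $\widehat\Psi(e)\ge\Psi(e)$, with equality when $\Psi'(e)\ge0$.

We identify $u\in\mathcal U^\downarrow$ with its law, so that $S(\nu)=\sum_ks_k\mathcal E_{\alpha_k}(\nu)$. Set
$$\widehat J(\nu)=\widehat\Psi(S(\nu))-\int t\,\nu(dt),\qquad \mathcal C=\Big\{\nu\in\mathcal D:\int e^{-t}\nu(dt)\le1\Big\}.$$

**Proposition 2.4** (Concave program). *The functional $\widehat J$ is concave. Let $\mathcal C'\subset\mathcal C$ be convex and contain the Dirac mass $\delta_0$. If $\nu$ maximizes $\widehat J$ on $\mathcal C'$, then $\Psi'(S(\nu))>0$ and $J(\nu)=\widehat J(\nu)$. Moreover, $\nu$ is the unique maximizer of both $\widehat J$ and $J$ on $\mathcal C'$.*

*Proof.* Concavity follows from Theorem 2.3. Suppose that $\Psi'(S(\nu))\le0$. Then $\nu\ne\delta_0$, so $\int t\,d\nu\ge\int(t+e^{-t}-1)\,d\nu>0$. Since $\widehat\Psi'(S(\nu))=0$,
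$$\widehat J\big((1-\varepsilon)\nu+\varepsilon\delta_0\big)\ge\widehat\Psi\big((1-\varepsilon)S(\nu)\big)-(1-\varepsilon)\int t\,d\nu=\widehat J(\nu)+\varepsilon\int t\,d\nu-o(\varepsilon).$$
This contradicts optimality. Hence $\Psi'(S(\nu))>0$ and $J(\nu)=\widehat J(\nu)$.

If $\widehat J$ had two maximizers, $\Psi'$ would be positive at the average of their savings. By strict concavity of $S$, their midpoint would do strictly better. Uniqueness for $J$ then follows from $J\le\widehat J$. ∎

#### 2.3.2. Arbitrary heterogeneous population

For $u\in\mathcal U$, define
$$P_\alpha(r)=\int_0^r\frac{N(y_\alpha)}{\varphi(y_\alpha)}-\int_r^1\frac{N(-y_\alpha)}{\varphi(y_\alpha)}. \tag{2.4}$$
Each integrand is bounded on its interval, because $N/\varphi$ is increasing. Note that $P_\alpha'=1/I(G_\alpha)$. Our main result is the following.

**Theorem 2.5** (Optimal reward). *Under Assumption 2.1, problem $(P^{\rm ret})$ has a unique optimal reward $\beta^*=\tau+u^*/\theta$. It has the following properties.*

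*(i) The function $u^*$ is the only $u\in\mathcal U^\downarrow$ that satisfies, almost everywhere,*
$$e^{-u}-1=\lambda\sum_{k\in[K]}s_k\alpha_k\,w_{\alpha_k}P_{\alpha_k},\qquad \lambda=\Psi'(S(u))=\frac{\theta}{\bar x}\big(\kappa'(m)-p\big). \tag{2.5}$$

*(ii) The reward $\beta^*$ is real-analytic, has a negative derivative, and maps $(0,1)$ onto $\mathbb R$. The law $\nu^*$ of $u^*$ satisfies $\nu^*(|t|>x)\le Ce^{-cx^2}$ for $x\ge0$.*

*(iii) The participation constraint binds exactly for the clusters with $\theta_k=\theta$.*

*(iv) Every feasible sequence $\beta_n$ with $\pi(\beta_n)\to\pi^*$ converges to $\beta^*$ locally uniformly on $(0,1)$.*

The inequality in Assumption 2.1 only excludes a trivial case. If $\kappa'(x^{\rm pi})\le p$, then $\Psi\le0$ on $[0,\infty)$, and the flat bonus is the unique optimum.

#### 2.3.3. Populations with a common sensitivity

We call *Gaussian* the rewards
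$$\beta_\gamma=\tau+u_\gamma/\theta,\qquad u_\gamma(r)=\gamma^2/2-\gamma N^{-1}(r),\qquad\gamma>0.$$
They satisfy $Z_1=1$. With $z=N^{-1}(r)$, a direct computation gives
$$w_\alpha=e^{\alpha\gamma z-\alpha^2\gamma^2/2},\qquad y_\alpha=z-\alpha\gamma,\qquad E_\alpha=\alpha\gamma,\qquad \alpha w_\alpha P_\alpha=\frac{w_\alpha-1}{\gamma}. \tag{2.6}$$
The last identity follows from $P_\alpha'=z'/w_\alpha$ and $\int w_\alpha P_\alpha=0$ (Lemma A.2).

**Corollary 2.6** (Exact range of the Gaussian formula). *The following are equivalent:*

*(a) all the $\theta_k$ are equal;*

*(b) $\beta^*$ is Gaussian;*

*(c) under $\beta^*$, the equilibrium of at least one cluster is a normal distribution.*

*In this case, with $\bar s=\sum_ks_k$, we have $\beta^*=\beta_\gamma$ for $\gamma=(x^{\rm pi}-m^*)/\bar s$, where $m^*$ is the unique solution of*
$$m-x^{\rm pi}=\frac{\theta\bar s^2}{\bar x}\big(p-\kappa'(m)\big). \tag{2.7}$$

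*Proof.* By (2.6), equation (2.5) for $u_\gamma$ reads $w_1-1=(\lambda/\gamma)\sum_ks_k(w_{\alpha_k}-1)$. Distinct exponentials of $z$ are linearly independent, and $s_k>0$. So the equation holds if and only if all $\alpha_k=1$ and $\gamma=\lambda\bar s$. With $m=x^{\rm pi}-\bar s\gamma$, the last condition is (2.7). That equation has a unique root, which is less than $x^{\rm pi}$. This proves (a)⇔(b) and the formula.

By (2.6), (b) implies (c). If (c) holds, then $y_{\alpha_k}=dz+d'$ for some $k$ and some $d>0$. Differentiating $G_{\alpha_k}=N(y_{\alpha_k})$ gives
$$\alpha_ku^*=(d^2-1)z^2/2+dd'z+\text{const}.$$
Strict monotonicity forces $d=1$ and $d'<0$. Together with $Z_1=1$, this gives (b). ∎

For $K=1$, the coefficient in (2.7) is $T/(2c_1)$, and we recover the reward of [2, Theorem 2.6]. The scaling condition of [2, Proposition 2.4] is $x_k^{\rm nom}/x_1^{\rm nom}=\sigma_k/\sigma_1=c_1/c_k$. It consists of $2(K-1)$ equations and implies the $K-1$ equations in (a).

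## 3. Numerical resolution in the heterogeneous case

**Piecewise linear rewards.** The method of [2, Section 3] uses non-increasing rewards with values in $[-M,M]$, interpolated linearly between $n$ equally spaced ranks. Let $\pi_{n,M}$ be the supremum of the profit over the feasible rewards of this class.

**Theorem 3.1** (Convergence). *Under Assumption 2.1, for $n\ge2$ and $M\ge|\tau|$,*
$$0\le\pi^*-\pi_{n,M}\le C\Big(e^{-cM^2}+n^{-1}e^{C\sqrt{\ln n}}\Big).$$

By Theorem 2.5(iv), the corresponding optimizers converge locally uniformly to $\beta^*$ as $n,M\to\infty$.

**Rewards with finitely many levels.** Discretizing the values of the bonus, instead of the ranks, preserves concavity. Let $t_i=ih$ for $|i|\le n$, and let $\nu=\sum_i\nu_i\delta_{t_i}$. Then
$$\mathcal E_\alpha(\nu)=\sum_{i=-n}^{n-1}\big(e^{\alpha t_{i+1}}-e^{\alpha t_i}\big)\,\Phi\Big(\sum_{j>i}e^{-\alpha t_j}\nu_j,\ \sum_{j\le i}e^{-\alpha t_j}\nu_j\Big).$$
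Consider the concave program
$$\max\Big\{\widehat J(\nu):\ \nu_i\ge0,\ \ \sum_i\nu_i=1,\ \ \sum_ie^{-t_i}\nu_i\le1\Big\}. \tag{3.1}$$
It has a solution by compactness, and this solution is unique by Proposition 2.4. The associated reward $\beta^{n,h}$ pays $\tau+t_i/\theta$ to a fraction $\nu_i$ of each cluster, with the highest levels going to the best ranks.

**Theorem 3.2** (Accuracy of the concave program). *Let Assumption 2.1 hold and let $\kappa'$ be locally Lipschitz. For $n\ge1$ and $0<h\le1$,*
$$0\le\pi^*-\pi(\beta^{n,h})\le C\big(h^2+e^{-c(nh)^2}\big).$$
*Taking $nh$ to be a large multiple of $\sqrt{\ln n}$ gives an error $O(n^{-2}\ln n)$.*

We do not claim that these two rates are optimal.

## 4. Application to Energy Savings

A retailer may prefer Gaussian rewards for their simplicity. The next result bounds the resulting loss. Set
$$\omega=\frac{\sum_ks_k\alpha_k}{\sum_ks_k\sqrt{\alpha_k}}\in(0,1].$$

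**Proposition 4.1** (Performance of Gaussian rewards). *Under Assumption 2.1,*
$$\frac{\sup_{\gamma>0}\pi(\beta_\gamma)-\pi^0}{\pi^*-\pi^0}\ge\omega^2 .$$
*If $\kappa$ is affine and its slope tends to $+\infty$, the other parameters being fixed, this ratio tends to $\omega^2$.*

*Proof.* The denominator is positive, because the unique optimum is not flat. Put $\Sigma=\sum_ks_k\sqrt{\alpha_k}$ and $b=(2\int u^*)^{1/2}$. Lemma A.1 gives $S(u^*)\le\Sigma b$. Choose $\gamma$ so that $S(u_\gamma)=\gamma\omega\Sigma$ equals $\omega^2S(u^*)$. Then $\gamma\le\omega b$. Since $\Psi$ is concave and $\Psi(0)=0$,
$$J(u_\gamma)\ge\omega^2\Psi(S(u^*))-\omega^2b^2/2=\omega^2J(u^*).$$

Now let $\Psi(e)=\lambda e$. Then $\sup_\gamma J(u_\gamma)=\lambda^2\omega^2\Sigma^2/2$. Fix $\varepsilon\in(0,1/2)$, and take $u=U$ on $(0,1-\varepsilon)$ and $u=\ln(2\varepsilon)$ elsewhere. This reward is feasible for $U\ge\ln2$, and $\int u\le U$. We have $G_\alpha\le e^{-\alpha U}/\varepsilon$ on $(0,1-\varepsilon)$, and $G_\alpha(r)\le r$ everywhere. Hence
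$$E_\alpha(u)\ge(1-\varepsilon-o(1))\sqrt{2\alpha U}\qquad\text{as }U\to\infty.$$
The choice $\sqrt{2U}=(1-\varepsilon)\lambda\Sigma$ gives $\liminf_{\lambda\to\infty}J(u^*)/\lambda^2\ge(1-\varepsilon)^2\Sigma^2/2$. Let $\varepsilon\to0$. ∎

The factor $\omega^2$ approaches $\min_k\alpha_k$ when the least sensitive clusters carry most of the weights $s_k$. Gaussian rewards can therefore earn an arbitrarily small share of the optimal gain.

The loss is moderate for a population modeled on the French case study of [2]. Take weights $26\%,49\%,9\%,16\%$, and $x_k^{\rm pi}$ proportional to $9.9,\,1.5,\,20,\,2.2$. Let the absolute price elasticity $\epsilon_k$ be $0.48$ in clusters 1 and 3 and $0.16$ in the others. Set $x_k^{\rm nom}=(1+\epsilon_k)x_k^{\rm pi}$ and $c_k=pT/(2\epsilon_kx_k^{\rm pi})$, and take $\sigma_k$ proportional to $x_k^{\rm pi}$. Then $\theta_k$ is proportional to $\epsilon_k(1+\epsilon_k)$, and $\omega^2\approx0.893$. The best Gaussian reward is not optimal, but it earns at least $89\%$ of the optimal gain.

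## 5. Conclusion

Taking the distribution of the bonus as the unknown turns the heterogeneous problem of [2] into a concave program. Under Assumption 2.1, this yields a unique optimal reward for every finite family of clusters, an equation that characterizes it, and convergent discretizations. The argument relies on the quadratic cost of effort and on rankings being taken within clusters. It does not cover time-dependent costs or a single ranking across clusters.

## Appendix A. Proofs

Apply Jensen's inequality to a standard normal variable conditioned to lie below its $g$-quantile. This gives $e^{bI(g)/g}\le e^{b^2/2}/g$ for all $b>0$. Therefore
$$I(g)\le g\sqrt{2\ln(1/g)},\qquad \Phi(A,B)\le B\sqrt{2\ln(1+A/B)}\le\sqrt{2AB}. \tag{A.1}$$
The function $\Phi$ is symmetric, concave, non-decreasing, and zero on the axes. So if $A,B,A',B'\in[0,D]$ and $|A-A'|,|B-B'|\le d$, then
$$|\Phi(A,B)-\Phi(A',B')|\le2\Phi(D,d)\le2d\sqrt{2\ln(1+D/d)}. \tag{A.2}$$

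**Lemma A.1** (Entropy bounds). *Let $g>0$ satisfy $\int g\le1$ and $\ln g\in L^1(0,1)$. Put $y(r)=N^{-1}(\int_0^rg)$ and $H=-\int\ln g$. Then*
$$\int y^2\le4H+2\ln2,\qquad \Big|\int y\Big|\le\sqrt{2H}.$$
*In particular, $E_\alpha(u)\le(2\alpha\int u)^{1/2}$ for $u\in\mathcal U$ with $Z_1\le1$.*

*Proof.* A change of variables gives $\int f(y)g\le\int_{\mathbb R}f\varphi$ for $f\ge0$. With $f(y)=e^{y^2/4}$ we obtain $\int e^{y^2/4+\ln g}\le\sqrt2$. Thus $y\in L^2$, and Jensen's inequality gives the first bound. With $f(y)=e^{by-b^2/2}$, the same argument gives $b\int y\le b^2/2+H$ for all $b$, which is the second bound. For $g=w_\alpha$ and $Z_1\le1$, we have $H=\alpha\int u+\ln Z_\alpha\le\alpha\int u$. ∎

**Lemma A.2** (Bounded perturbations). *For $u\in\mathcal U$ and $\alpha\in(0,1]$, the function $w_\alpha P_\alpha$ is integrable, with integral zero. For every bounded measurable $f$,*
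$$\Big|E_\alpha(u+f)-E_\alpha(u)+\alpha\int w_\alpha P_\alpha f\Big|\le C\|f\|_\infty^2,$$
*where $C$ is a universal constant.*

*Proof.* Fix a rank $s$, and let $G$ and $y$ be the values of $G_\alpha(s)$ and $y_\alpha(s)$ for $u+\varepsilon f$. Put
$$\ell=\ln\frac G{1-G}=\ln\int_0^se^{-\alpha(u+\varepsilon f)}-\ln\int_s^1e^{-\alpha(u+\varepsilon f)}.$$
Then $|\partial_\varepsilon\ell|\le2\|f\|_\infty$ and $|\partial^2_\varepsilon\ell|\le\|f\|_\infty^2$, since these derivatives are differences of means and of variances. Moreover,
$$\frac{dy}{d\ell}=\frac{N(y)N(-y)}{\varphi(y)},\qquad \frac{d^2y}{d\ell^2}=\frac{dy}{d\ell}\Big(N(-y)-N(y)+y\frac{dy}{d\ell}\Big).$$
Both are bounded, because $|y|N(-|y|)\le\varphi(y)$. So $|\partial_\varepsilon^2y|\le C\|f\|_\infty^2$, uniformly in $s$ and $\varepsilon$. At $\varepsilon=0$,
$$\partial_\varepsilon y=\alpha\int\frac{G_\alpha(s)-\mathbf 1_{\{r<s\}}}{\varphi(y_\alpha(s))}\,w_\alpha(r)f(r)\,dr .$$
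The absolute value of the fraction has $w_\alpha dr$-integral $2G_\alpha(1-G_\alpha)/\varphi(y_\alpha)$, which is bounded in $s$. By Fubini's theorem, $w_\alpha P_\alpha\in L^1$ and $\int\partial_\varepsilon y\,ds=\alpha\int w_\alpha P_\alpha f$. Taylor's formula gives the estimate. The choice $f=1$ gives $\int w_\alpha P_\alpha=0$. ∎

**Lemma A.3** (Regularity). *Let $u\in\mathcal U^\downarrow$ solve (2.5). Then $Z_1=1$ and $\lambda>0$. Moreover, $u$ is real-analytic, $u'<0$, and $u$ maps $(0,1)$ onto $\mathbb R$.*

*Proof.* *Ordering.* For $\alpha<\alpha'$, both $w_\alpha$ and $w_{\alpha'}/w_\alpha$ are non-decreasing. Hence
$$G_{\alpha'}(r)\le G_\alpha(r)\le r. \tag{A.3}$$
Since $N/\varphi$ is increasing, (2.4) shows that $P_\alpha(r)$ is non-increasing in $\alpha$.

*Normalization and sign.* Integrating (2.5) over $(0,1)$ gives $Z_1=1$. Now integrate over $(0,1/2)$. The left side gives $G_1(1/2)-1/2\le0$. Each $\int_0^{1/2}w_\alpha P_\alpha$ is negative, because $P_\alpha$ is strictly increasing and $\int w_\alpha P_\alpha=0$. Thus $\lambda\ge0$. If $\lambda=0$, then $u=0$ and $\lambda=\Psi'(0)>0$, a contradiction.

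*Analyticity.* Equation (2.5) says that $F(r,u(r))=0$, where
$$F(r,t)=1-e^{-t}+\lambda\sum_k\frac{s_k\alpha_k}{Z_{\alpha_k}}P_{\alpha_k}(r)e^{-\alpha_kt}.$$
Fix $r$. Let $\alpha_0$ be the largest $\alpha_k$ with $P_{\alpha_k}(r)>0$, or $0$ if there is none. By the ordering, $(\alpha_0-\alpha_k)P_{\alpha_k}(r)\ge0$ for all $k$. Hence
$$\partial_t\big(e^{\alpha_0t}F(r,t)\big)\ge\alpha_0e^{\alpha_0t}+(1-\alpha_0)e^{(\alpha_0-1)t}>0 .$$
So $F(r,\cdot)$ has at most one zero, and $\partial_tF>0$ there. Both one-sided limits of $u$ at $r$ are zeros, by continuity of $F$. Thus $u$ is continuous, and (2.5) holds everywhere.

By the implicit function theorem, $u$ is locally an analytic function of $(P_{\alpha_k})_k$. The equations
$$G_{\alpha_k}'=e^{-\alpha_ku}/Z_{\alpha_k},\qquad P_{\alpha_k}'=1/I(G_{\alpha_k})$$
then form an analytic differential system, so $u$ is analytic. Since $\partial_rF>0$, we get $u'=-\partial_rF/\partial_tF<0$.

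*Range.* By (A.1), $1/I$ is not integrable at $0$ or at $1$. With (A.3), this gives $P_\alpha(0+)=-\infty$. If $u(0+)$ were finite, the right side of (2.5) would tend to $-\infty$, which is impossible. If $u(1-)$ were finite, then $1-G_\alpha(r)=O(1-r)$, so $P_\alpha(1-)=+\infty$. The right side of (2.5) would tend to $+\infty$ while the left side stays bounded. ∎

**Lemma A.4** (Verification). *Let $u\in\mathcal U^\downarrow$ solve (2.5), and let $\nu$ be its law. Then $\nu$ maximizes $J$ on $\mathcal C$, and $\nu(|t|>x)\le Ce^{-cx^2}$ for $x\ge0$.*

*Proof.* *Supporting functionals.* By Lemma A.3, $\eta_\alpha=y_\alpha\circ u^{-1}$ is a smooth function on $\mathbb R$. It satisfies $N(\eta_\alpha)=A_\nu/Z_\alpha$. Define
$$\psi_\alpha(t)=\alpha e^{-\alpha t}\Big[\int_{-\infty}^te^{\alpha v}L(-\eta_\alpha(v))\,dv+\int_t^\infty e^{\alpha v}L(\eta_\alpha(v))\,dv\Big]>0 .$$
For $\nu'\in\mathcal D$, Tonelli's theorem and (2.2) give
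$$\int\psi_\alpha\,d\nu'=\int_{\mathbb R}\alpha e^{\alpha v}\big[A_{\nu'}L(-\eta_\alpha)+B_{\nu'}L(\eta_\alpha)\big](v)\,dv\ \ge\ \mathcal E_\alpha(\nu'), \tag{A.4}$$
with equality for $\nu'=\nu$. In particular, $\psi_\alpha$ is finite at one point, and hence everywhere. Since $L(y)-L(-y)=y$,
$$\psi_\alpha'=-\alpha(\psi_\alpha+\eta_\alpha). \tag{A.5}$$

*Optimality.* By (A.5),
$$\frac{d}{dr}\,\frac{\psi_\alpha(u)+y_\alpha}{w_\alpha}=\frac{y_\alpha'}{w_\alpha}=P_\alpha'.$$
So $\psi_\alpha(u)+y_\alpha=w_\alpha(P_\alpha+d)$ for a constant $d$. The left side has integral $\mathcal E_\alpha(\nu)-E_\alpha(u)=0$, and the right side has integral $d$. Hence $d=0$, and $\psi_\alpha'(u)=-\alpha w_\alpha P_\alpha$.

Since $u$ is onto, (2.5) becomes $\lambda\sum_ks_k\psi_{\alpha_k}'(t)=1-e^{-t}$ on $\mathbb R$. Thus, for a constant $b$,
$$\lambda\sum_ks_k\psi_{\alpha_k}(t)=t+e^{-t}+b. \tag{A.6}$$
For $\nu'\in\mathcal C$, (A.4) and (A.6) give $\lambda S(\nu')-\int t\,d\nu'\le1+b$, with equality at $\nu$. By concavity,
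$$\Psi(S(\nu'))\le\Psi(S(\nu))+\lambda\big(S(\nu')-S(\nu)\big).$$
Together these give $J(\nu')\le J(\nu)$.

*Tails.* Let $\Lambda=\lambda\sum_ks_k\alpha_k$ and $\bar\eta=\Lambda^{-1}\lambda\sum_ks_k\alpha_k\eta_{\alpha_k}$. By (A.5) and (A.6),
$$\Lambda\bar\eta(t)=e^{-t}-1-\lambda\sum_ks_k\alpha_k\psi_{\alpha_k}(t).$$
Put $\underline\alpha=\min_k\alpha_k$. Using $\psi_\alpha>0$, $\underline\alpha\le\alpha_k\le1$ and (A.6), we obtain
$$\Lambda\bar\eta(t)\ge-(t+1+b)\quad(t\in\mathbb R),\qquad \Lambda\bar\eta(t)\le-\underline\alpha(t+b)\quad(t\ge0).$$
By (A.3), $G_1(u^{-1}(t))\le N(\bar\eta(t))\le u^{-1}(t)$. The right end equals $\nu((t,\infty))$, and the left end equals $\int_{(t,\infty)}e^{-v}\nu(dv)$. Therefore
$$\nu((-\infty,t])\le N\Big(\frac{t+1+b}{\Lambda}\Big),\qquad \nu((t,t+1])\le e^{t+1}N\Big(-\frac{\underline\alpha(t+b)}{\Lambda}\Big)\quad(t\ge0).$$
These bounds give Gaussian decay of both tails. ∎

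**Lemma A.5** (Truncation). *Suppose that $\nu(|t|>x)\le C_0e^{-c_0x^2}$ for $x\ge0$. Let $\nu^Q$ be the image of $\nu$ under the projection onto $[-Q,Q]$. Passing from $\nu$ to $\nu^Q$ changes the mean, $Z_1$ and $\mathcal E_\alpha$ by at most $Ce^{-cQ^2}$, where $C,c$ depend only on $C_0,c_0$.*

*Proof.* We have $\int_{|t|\ge x}e^{|t|}d\nu\le Ce^{-cx^2}$. This settles the mean and $Z_1$. For $|t|<Q$, it shows that $A_\nu(t)$ and $B_\nu(t)$ are bounded and change by at most $Ce^{-cQ^2}$. We apply (A.2) on this range and absorb the factor $e^{Q}$ from (2.3) by decreasing $c$. For $|t|>Q$, the integrand of (2.3) vanishes for $\nu^Q$. For $\nu$, it is at most $Ce^{-ct^2}$ by (A.1). ∎

### Proof of Theorem 2.5

*A relaxed problem.* Along a maximizing sequence, part of the integral $\int e^{-u}$ could concentrate at rank $1$. To allow for this, define on $\mathcal C$
$$\tilde y(r)=N^{-1}\Big(\int_0^re^{-u}\Big),\qquad \widetilde E_1(u)=-\int\tilde y\ \ge\ E_1(u).$$
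Let $\widetilde J$ be $\widehat J$ with $E_1$ replaced by $\widetilde E_1$ for every cluster with $\alpha_k=1$. Then $J\le\widehat J\le\widetilde J$ on $\mathcal C$, and $\widehat J=\widetilde J$ when $Z_1=1$.

By Lemma A.1, $\widetilde J(u)\le C(1+\int u)^{1/2}-\int u$. Also $\int u^-\le\int e^{-u}\le1$. So every maximizing sequence $(u_n)$ for $\widetilde J$ is bounded in $L^1$. By Helly's theorem, a subsequence converges a.e. to a non-increasing function $u$. The negative parts $u_n^-$ are uniformly integrable. Fatou's lemma then gives $u\in\mathcal C$ and $\int u\le\liminf\int u_n$.

On $(0,r)$ we have $e^{-u_n}\le1/(1-r)$. Hence $\int_0^re^{-\alpha u_n}\to\int_0^re^{-\alpha u}$ for all $r<1$ and $\alpha\le1$. For $\alpha<1$, uniform integrability also gives $Z_\alpha(u_n)\to Z_\alpha(u)$. So the functions $\tilde y$ and $y_\alpha$, $\alpha<1$, associated with $u_n$ converge pointwise to those of $u$. They are bounded in $L^2$ by Lemma A.1, so their integrals converge. Thus $u$ maximizes $\widetilde J$.

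*The constraint binds.* Suppose that $Z_1(u)<1$. For small $\varepsilon$, the reward $u-\mathbf 1_{[1-\varepsilon,1)}$ is feasible, and its mean is lower by $\varepsilon$. The change multiplies $w_\alpha$ by a non-decreasing function. So it lowers $G_\alpha$ and does not decrease $E_\alpha$. It modifies $\tilde y$ only on $[1-\varepsilon,1)$, where the old and new values both equal $N^{-1}(Z_1(u))+o(1)$ uniformly. Hence $\widetilde E_1$ falls by $o(\varepsilon)$. Since $\widehat\Psi$ is non-decreasing and Lipschitz on $[0,\infty)$, the value of $\widetilde J$ rises by at least $\varepsilon-o(\varepsilon)$. This is a contradiction.

So $Z_1(u)=1$, and $u$ maximizes $\widehat J$ on $\mathcal C$. By Proposition 2.4, it is the unique maximizer $u^*$ of $J$. Moreover, $\lambda=\Psi'(S(u^*))>0$, and the maxima of $J$, $\widehat J$ and $\widetilde J$ coincide.

*Items (i) and (ii).* Consider on all of $\mathcal U$ the functional
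$$v\mapsto\widehat\Psi(S(v))-\int v-\ln Z_1(v).$$
It is unchanged when a constant is added to $v$. By Theorem 2.3(i), it does not decrease when $v$ is replaced by its non-increasing rearrangement. Therefore $u^*$ maximizes it on $\mathcal U$. Differentiating in a bounded direction $f$ with Lemma A.2 gives
$$\int\Big(-\lambda\sum_ks_k\alpha_kw_{\alpha_k}P_{\alpha_k}-1+e^{-u^*}\Big)f=0 .$$
As $f$ is arbitrary, (2.5) holds. Conversely, every solution of (2.5) in $\mathcal U^\downarrow$ is feasible by Lemma A.3 and optimal by Lemma A.4, so it equals $u^*$. The same two lemmas give (ii).

*Items (iii) and (iv).* Since $u^*$ is not constant, $Z_\alpha<Z_1^\alpha=1$ for $\alpha<1$. With (2.1), this proves (iii).

A sequence as in (iv) is maximizing for $\widetilde J$. By the first two steps, each of its subsequences has a further subsequence converging a.e. to $u^*$. The functions are monotone and the limit is continuous, so the convergence is locally uniform. ∎

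### Proof of Theorem 3.1

The flat bonus is feasible. After enlarging $C$, we may therefore assume that $n$ and $M$ are large. For $Q\ge1$, let $u^Q$ be $u^*$ truncated to $[-Q,Q]$. Let $v$ be its linear interpolant at the $n$ nodes.

Both functions are non-increasing, and they agree at the nodes. So the lengths of $\{u^Q>t\}$ and $\{v>t\}$ differ by at most $1/(n-1)$ for every $t$. By integration by parts, their means and their values of $Z_1$, $A(t)$ and $B(t)$ differ by at most $Ce^Q/n$. By (2.3) and (A.2) with $D=e^Q$, their savings differ by at most $Ce^{2Q}n^{-1}\sqrt{\ln n}$. With Lemma A.5, the mean, $Z_1$ and $S$ of $v$ are thus within
$$\varepsilon=C\big(e^{-cQ^2}+e^{2Q}n^{-1}\sqrt{\ln n}\big)$$
of those of $u^*$.

Choose $Q=\min\{\theta(M-|\tau|)-1,\ \sqrt{(\ln n)/c}\}$, so that $\varepsilon$ is small. The function $\bar v=v+\ln Z_1(v)$ satisfies
$$Z_1(\bar v)=1,\qquad |\bar v|\le Q+1,\qquad J(\bar v)\ge J(u^*)-C\varepsilon.$$
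So $\tau+\bar v/\theta$ is feasible, piecewise linear and bounded by $M$, and it achieves the stated estimate. ∎

### Proof of Theorem 3.2

*Rounding.* For $\zeta\in[0,h]$, let $v_\zeta=h\lfloor(u^*+\zeta)/h\rfloor$. Then $|v_\zeta-u^*|\le h$ and $v_0\le u^*\le v_h$. The map $\zeta\mapsto Z_1(v_\zeta)$ is continuous, because $\nu^*$ has no atoms. So some $v=v_\zeta$ satisfies $Z_1(v)=1$.

Put $f=v-u^*$. Expanding the identity $Z_1(v)=Z_1(u^*)$ gives $\int e^{-u^*}f=O(h^2)$. By Lemma A.2 and (2.5),
$$\lambda\big(S(v)-S(u^*)\big)=\int(1-e^{-u^*})f+O(h^2)=\int f+O(h^2).$$
In particular, $S(v)-S(u^*)=O(h)$. Since $\Psi'$ is locally Lipschitz, it follows that $J(v)=J(u^*)+O(h^2)$.

*Truncation.* Put $Q=nh$. We may assume that $Q$ is large, since $\delta_0$ is feasible in (3.1). The law $\nu$ of $v$ has Gaussian tails, uniformly in $h\le1$. The law $\nu^Q$ is carried by the grid, and Lemma A.5 gives, with $d=Ce^{-cQ^2}$,
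$$Z_1(\nu^Q)\le1+d,\qquad \widehat J(\nu^Q)\ge J(v)-Cd.$$
The mixture $\nu'=(1-2d)\nu^Q+2d\,\delta_Q$ is feasible in (3.1), because
$$Z_1(\nu')\le(1-2d)(1+d)+2de^{-Q}\le1.$$
By concavity, $S(\nu')\ge(1-2d)S(\nu^Q)$. The mean rises by at most $4dQ$. Hence
$$\widehat J(\nu')\ge J(u^*)-C\big(h^2+e^{-cQ^2}\big).$$
By Proposition 2.4, $J=\widehat J$ at the solution of (3.1), and the result follows. ∎
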